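\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[left=26mm,right=26mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Well-posedness of boundary control systems by renorming]{Well-posedness of a class of boundary control systems by renorming, and a counterexample for $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a well-posedness theorem of El Gantouh, Zheng and Zhu. The theorem concerns positive boundary control systems whose Dirichlet operator is $O(1/\la)$, whose boundary feedback is $L^p$-admissible, and whose transfer function tends weakly to zero. We construct an equivalent norm in which a single dissipation inequality yields both the closed-loop semigroup and the estimate for the input. No feedback or perturbation theorem is used. For $1<p<\infty$ we obtain the full statement, for all locally integrable inputs. For $p=1$ we show that the original statement is false, and we prove it under any one of three additional hypotheses: a small-gain condition, a spectral condition when the boundary space is an AL-space, or finite dimension of the boundary space.
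\end{abstract}

\maketitle

\section{Introduction}

The semigroup approach to boundary control goes back to Fattorini \cite{Fat}, and the perturbation theory of boundary conditions to Greiner \cite{Gr}. Both subjects meet in the system
\begin{equation}\label{system}
\begin{cases}
\dot z(t)=\tilde A z(t), & t>0,\qquad z(0)=z_0,\\
Gz(t)=\Gamma z(t)+Ku(t), & t>0.
\end{cases}
\end{equation}
Here $\tilde A$ is a closed, densely defined operator on a state space $X$. The trace $G$ and the feedback $\Gamma$ map $D(\tilde A)$ into a boundary space $V$ and are continuous for the graph norm. The operator $K$ is bounded from an input space $U$ to $V$. The problem is to show that \eqref{system} has a unique continuous $X$-valued solution which depends continuously on $z_0$ and $u$. The difficulty is that $\Gamma$ need not be bounded on $X$.

El Gantouh, Zheng and Zhu \cite[Thm.~2.1]{EZZ} gave sufficient conditions for positive systems, one of which is an $L^p$-estimate for $\Gamma$ with $1\le p<\infty$. Their proof has three stages:
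\begin{itemize}
\item[(1)] the open-loop control operator is admissible, by results of \cite{DS,NS};
\item[(2)] the input/output map is bounded, and the open-loop system is regular;
\item[(3)] the loop is closed by a version \cite{EL} of the Weiss--Staffans feedback theorem \cite{Sta,We}, and the resulting generator is identified as in \cite{HMR}.
\end{itemize}
Operator-theoretic forms of the feedback theorem are given in \cite{ABE} and, for positive semigroups, in \cite{BE}. They also work by inverting the identity minus an input/output map. The later paper \cite{EZZL} avoids feedback theory, but it assumes a lower bound for the resolvent on the positive cone, which is not a hypothesis of \cite{EZZ}. Both methods are applied to coupled systems in \cite{EM}.

We replace the three stages by one inequality, Theorem~\ref{thm:estimate}. We measure a state by the total discounted output that it will produce, plus a small term that makes this quantity an equivalent norm. In this norm, what the state loses through $\Gamma$ pays for what it gains through $G$. The closed-loop operator is therefore dissipative up to a shift, and the contraction case of the Hille--Yosida theorem applies. The same inequality controls the input. This gives our main result, Theorem~\ref{thm:main}.

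For $p>1$, Theorem~\ref{thm:main} contains the whole of \cite[Thm.~2.1]{EZZ}. For $p=1$ that theorem is false as stated (Proposition~\ref{prop:counter}). Its proof needs the input/output map to be small on short time intervals, which is established there only for $p>1$. We prove the case $p=1$ under any one of three additional hypotheses. One of them, $\dim V<\infty$, covers the heat equations to which the theorem is applied in \cite{EZZ}.

Section~\ref{sec:main} states the results, Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:app} treats a family of transport equations that includes the counterexample, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains two lemmas that are needed only for $p=1$.

\medskip
\textbf{Notation.} Throughout, $X$ and $V$ are Banach lattices with positive cones $X_+$ and $V_+$, and $U$ is a Banach space. We write $Z$ for $D(\tilde A)$ with the graph norm, so that $G,\Gamma\in\calL(Z,V)$ and $K\in\calL(U,V)$, and we put $\Upsilon:=G-\Gamma$. An operator is \emph{positive} if it maps the positive elements of its domain to positive elements. An \emph{AL-space} is a Banach lattice whose norm is additive on the positive cone. The symbols $r(\cdot)$ and $\omega_0(\cdot)$ denote the spectral radius and the growth bound. The parameter $\la$ is always real.

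If $L$ generates a $C_0$-semigroup $S$ on $X$, then $X_{-1}^L$ is the completion of $X$ for the norm $\|R(\la,L)\,\cdot\,\|$. The extension $S_{-1}$ of $S$ to this space has a generator $L_{-1}$ with domain $X$, and $\la-L_{-1}:X\to X_{-1}^L$ is an isomorphism for each $\la\in\rho(L)$; see \cite[Sect.~II.5]{EN}.

\section{Main results}\label{sec:main}

The two assumptions below are those of \cite{EZZ}.

\begin{assumption}\label{A1}
The operator $A:=\tilde A|_{\ker G}$ generates a positive $C_0$-semigroup $T$ on $X$, and $G$ maps $Z$ onto $V$.
\end{assumption}

For $\la>\omega_0(T)$ put $R_\la:=R(\la,A)$. Since $G$ is onto and $\la\in\rho(A)$, the operator $G$ maps $\ker(\la-\tilde A)$ bijectively onto $V$. Its inverse is the \emph{Dirichlet operator} $D_\la$, which belongs to $\calL(V,Z)$ by the open mapping theorem. Thus
\[
\tilde AD_\la=\la D_\la,\qquad GD_\la=I.
\]

\begin{assumption}\label{A2}
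Let $p\in[1,\infty)$.
\begin{itemize}
\item[(i)] $D_\la\ge0$ for all large $\la$.
\item[(ii)] $\Gamma$ is positive, and there are $\alpha,\gamma>0$ such that
\begin{equation}\label{obs}
\|\Gamma T(\cdot)x\|_{L^p(0,\alpha;V)}\le\gamma\|x\|
\end{equation}
for all $x\in D(A)\cap X_+$.
\item[(iii)] There is $\la_0>\omega_0(T)$ such that $\sup_{\la\ge\la_0}\|\la D_\la v\|<\infty$ for each $v\in V$.
\item[(iv)] $\Gamma D_\la v\to0$ weakly as $\la\to\infty$, for each $v\in V$.
\end{itemize}
\end{assumption}

By (iii) and the uniform boundedness principle,
\[
\kappa:=\limsup_{\la\to\infty}\|\la D_\la\|_{\calL(V,X)}<\infty .
\]
The closed-loop operator is
\[
\calA:=\tilde A|_{D(\calA)},\qquad D(\calA):=\{z\in Z:\ Gz=\Gamma z\}=\ker\Upsilon .
\]
A \emph{mild solution} of \eqref{system} is a function $z\in C(\R_+;X)$ that satisfies the integrated system: for all $t\ge0$,
\begin{equation}\label{mild}
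\int_0^tz(s)\dd s\in Z,\qquad \tilde A\int_0^tz(s)\dd s=z(t)-z_0,\qquad \Upsilon\int_0^tz(s)\dd s=\int_0^tKu(s)\dd s .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If $p=1$, suppose in addition that one of the following holds:
\begin{itemize}
\item[(a)] $\kappa\gamma<1$;
\item[(b)] $V$ is an AL-space and $r(\Gamma D_\la)<1$ for all large $\la$;
\item[(c)] $\dim V<\infty$.
\end{itemize}
Then $\calA$ generates a positive $C_0$-semigroup $\calT$ on $X$, and
\begin{equation}\label{defB}
\calB v:=\lim_{n\to\infty}nD_nv\qquad(\text{limit in }X_{-1}^{\calA})
\end{equation}
defines an operator $\calB\in\calL(V,X_{-1}^{\calA})$. For every $z_0\in X$ and $u\in L^q_{loc}(\R_+;U)$, $1\le q\le\infty$, system \eqref{system} has exactly one mild solution, namely
\begin{equation}\label{voc}
z(t)=\calT(t)z_0+\int_0^t\calT_{-1}(t-s)\calB Ku(s)\dd s .
\end{equation}
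Moreover, there are constants $M,\omega>0$, independent of $z_0$ and $u$, such that
\begin{equation}\label{dependence}
\|z(t)\|\le M\Big(e^{\omega t}\|z_0\|+\int_0^te^{\omega(t-s)}\|Ku(s)\|\dd s\Big),\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
In \cite{EZZ}, formula \eqref{voc} is stated for $q\ge p$ and is written with the operator $B:=(\la-A_{-1})D_\la$, which does not depend on $\la$. This operator takes values in $X_{-1}^A$, so an identification is needed before $\calT_{-1}$ can act on it. The identification of feedback theory \cite[Sect.~7]{We} (see also \cite[Sect.~4.1]{EZZL}) sends $Bv$ to the limit in $X_{-1}^{\calA}$ of $nR(n,A_{-1})Bv=nD_nv$. This is \eqref{defB}, so the two formulas agree.
\end{remark}

Theorem~\ref{thm:main} is deduced from the following inequality.

\begin{theorem}\label{thm:estimate}
Under the hypotheses of Theorem~\ref{thm:main}, there are $\omega>\max\{0,\omega_0(T)\}$, $\theta\in(0,1)$ and an equivalent norm $N$ on $X$ such that
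\begin{equation}\label{key}
(\la-\omega)N(z)+\|\Gamma z\|\le N\big((\la-\tilde A)z\big)+\theta\|Gz\|,\qquad z\in Z,\ \la>\omega .
\end{equation}
In cases \textup{(b)} and \textup{(c)}, the norm of $V$ is first replaced by an equivalent lattice norm.
\end{theorem}

\begin{remark}
The ingredients of $N$ are classical. One is the supremum norm that makes a bounded semigroup contractive \cite[Sect.~II.3]{EN}. The other is the integral appearing in the Miyadera--Voigt condition \cite{Mi,Vo77}. In the language of Willems \cite{Wi}, $N$ is a storage function and \eqref{key} is a dissipation inequality in resolvent form. Weights serve a similar purpose for streaming operators with non-contractive boundary conditions \cite{Lods}. What we add is the use of this norm together with the approximation of $z\in Z$ by $z-D_nGz\in D(A)$, which carries the inequality from $D(A)$ to all of $Z$.
\end{remark}

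\section{Preliminaries on semigroups and positivity}\label{sec:prelim}

We use two textbook results. In both, $L$ is an operator on a Banach space $Y$.
\begin{itemize}
\item[(HY)] If $L$ is densely defined, $(\omega,\infty)\subset\rho(L)$, and $\|(\la-\omega)R(\la,L)\|\le1$ for $\la>\omega$, then $L$ generates a $C_0$-semigroup $S$ with $\|S(t)\|\le e^{\omega t}$ \cite[Cor.~II.3.6]{EN}. A $C_0$-semigroup on a Banach lattice is positive if the resolvent of its generator is positive for all large $\la$ \cite[Thm.~VI.1.8]{EN}.
\item[(VC)] If $L$ generates a $C_0$-semigroup $S$, $y_0\in Y$ and $f\in L^1_{loc}(\R_+;Y)$, then the function $y(t)=S(t)y_0+\int_0^tS(t-s)f(s)\dd s$ is the only $y\in C(\R_+;Y)$ such that $\int_0^ty\in D(L)$ and $y(t)=y_0+L\int_0^ty+\int_0^tf$ for all $t\ge0$ \cite[Prop.~3.1.16]{ABHN}.
\end{itemize}
We also recall that, for a generator $L$, the operators $\la R(\la,L)$ converge strongly to $I$ as $\la\to\infty$, both on $Y$ and on $D(L)$ with the graph norm.

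The next lemma is known; compare the proofs of \cite[Lem.~3.9]{BE} and \cite[Thm.~2.2]{EZZ}. We include the argument.

\begin{lemma}\label{lem:pos}
Under Assumptions~\ref{A1} and~\ref{A2}, estimate \eqref{obs} holds for all $x\in D(A)$, and $\|\Gamma D_nv\|\to0$ as $n\to\infty$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $x\in D(A)$. Positivity gives $|\Gamma T(t)nR_nx|\le\Gamma T(t)nR_n|x|$, and hence
\[
\|\Gamma T(\cdot)nR_nx\|_{L^p(0,\alpha;V)}\le\gamma\,\big\|nR_n|x|\big\| .
\]
The first claim follows as $n\to\infty$, because $nR_nx\to x$ in the graph norm.

The vector $D_\la v-D_nv$ lies in $D(A)$, and $\la-A$ maps it to $(n-\la)D_nv$. Therefore
\begin{equation}\label{resid}
D_\la-D_n=(n-\la)R_\la D_n .
\end{equation}
For $v\ge0$, the weakly null sequence $(\Gamma D_nv)$ is thus positive and decreasing from some index on. By Mazur's lemma this tail has convex combinations of arbitrarily small norm, and each of them dominates all later terms. So $\|\Gamma D_nv\|\to0$. Finally, $V_+$ spans $V$.
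\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:estimate}}
We construct the norm, prove \eqref{key} on $D(A)$, and extend it to $Z$.

\medskip
\noindent\textbf{Step 1. The norm.} For $\omega>\max\{0,\omega_0(T)\}$ put
\[
\psi(x):=\int_0^\infty e^{-\omega t}\|\Gamma T(t)x\|\dd t,\qquad x\in D(A).
\]
Cut $\R_+$ into intervals of length $\tau\le\alpha$. H\"older's inequality and Lemma~\ref{lem:pos} give
\begin{equation}\label{psibound}
\psi(x)\le\gamma\tau^{1-1/p}\Big(\sum_{k\ge0}e^{-\omega k\tau}\|T(k\tau)\|\Big)\|x\| .
\end{equation}
Hence $\psi$ extends to a continuous seminorm on $X$. We can choose $\omega$ and $\theta_0\in(0,1)$ so that
\begin{equation}\label{small}
\limsup_{n\to\infty}\psi(nD_nv)\le\theta_0\|v\|,\qquad v\in V .
\end{equation}
Indeed, if $p>1$ or (a) holds, fix $\tau$ with $\kappa\gamma\tau^{1-1/p}<1$ and note that the series in \eqref{psibound} tends to $1$ as $\omega\to\infty$. For cases (b) and (c), see Lemma~\ref{lem:AL}.

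For every $\varepsilon>0$,
\[
N(x):=\psi(x)+\varepsilon\sup_{t\ge0}e^{-\omega t}\|T(t)x\|
\]
is an equivalent norm on $X$. Take $\varepsilon$ so small that $\theta:=\theta_0+\varepsilon\kappa\sup_{t\ge0}e^{-\omega t}\|T(t)\|<1$. Then
\begin{equation}\label{Nsmall}
\limsup_{n\to\infty}N(nD_nv)\le\theta\|v\|,\qquad v\in V .
\end{equation}

\medskip
\noindent\textbf{Step 2. The inequality on $D(A)$.} Let $x\in D(A)$ and $\la>\omega$. Replacing $x$ by $e^{-\omega s}T(s)x$ restricts both the integral and the supremum in $N(x)$ to $t\ge s$. Since $t\mapsto\Gamma T(t)x$ is continuous, it follows that
\[
N\big(e^{-\omega s}T(s)x\big)\le N(x)-s\|\Gamma x\|+o(s)\qquad(s\downarrow0).
\]
Also $x=e^{-\la s}T(s)x+s(\la-A)x+o(s)$, so
\[
N(x)\le e^{-(\la-\omega)s}\big(N(x)-s\|\Gamma x\|\big)+sN\big((\la-A)x\big)+o(s).
\]
Subtracting $N(x)$, dividing by $s$ and letting $s\downarrow0$, we obtain
\begin{equation}\label{onDA}
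(\la-\omega)N(x)+\|\Gamma x\|\le N\big((\la-A)x\big).
\end{equation}

\medskip
\noindent\textbf{Step 3. The inequality on $Z$.} Let $z\in Z$ and put $x_n:=z-D_nGz$. Then $x_n\in D(A)$ and
\[
(\la-A)x_n=(\la-\tilde A)z+(n-\la)D_nGz .
\]
We have $x_n\to z$ in $X$ because $\kappa<\infty$, and $\Gamma x_n\to\Gamma z$ by Lemma~\ref{lem:pos}. Apply \eqref{onDA} to $x_n$, let $n\to\infty$ and use \eqref{Nsmall}. The result is \eqref{key}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The conclusions are unaffected by an equivalent change of norm on $V$, so we use the norms of Theorem~\ref{thm:estimate}. Throughout, $\la>\omega$. Since $\theta\|Gz\|\le\|\Gamma z\|+\|\Upsilon z\|$, inequality \eqref{key} implies
\begin{equation}\label{closed}
(\la-\omega)N(z)\le N\big((\la-\tilde A)z\big)+\|\Upsilon z\|,\qquad z\in Z .
\end{equation}

\medskip
\noindent\textbf{Step 1. Generation.} Taking $z=D_\la v$ in \eqref{key} gives $\|\Gamma D_\la\|\le\theta<1$. We may therefore define
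\[
E_\la:=D_\la\sum_{k\ge0}(\Gamma D_\la)^k\in\calL(V,Z).
\]
From $\Upsilon D_\la=I-\Gamma D_\la$ and \eqref{closed} we get
\begin{equation}\label{E}
\tilde AE_\la=\la E_\la,\qquad \Upsilon E_\la=I,\qquad (\la-\omega)N(E_\la v)\le\|v\|\quad(v\in V).
\end{equation}
If $x\in D(A)$, then $\Upsilon x=-\Gamma x$. Hence
\[
x+E_\la\Gamma x\in D(\calA),\qquad (\la-\calA)(x+E_\la\Gamma x)=(\la-A)x,\qquad \lim_{\la\to\infty}(x+E_\la\Gamma x)=x\ \text{ in }X.
\]
So $\la-\calA$ is onto and $D(\calA)$ is dense. By \eqref{closed}, $\la-\calA$ is also injective, and its inverse
\[
\calR_\la=R_\la+E_\la\Gamma R_\la
\]
has norm at most $(\la-\omega)^{-1}$ on $(X,N)$. This inverse is positive for large $\la$. By (HY), $\calA$ generates a positive $C_0$-semigroup $\calT$ with
\begin{equation}\label{growth}
N(\calT(t)x)\le e^{\omega t}N(x),\qquad x\in X,\ t\ge0 .
\end{equation}

\medskip
\noindent\textbf{Step 2. The solution formula.} For $z\in Z$ we have $z-E_\la\Upsilon z\in D(\calA)$, and so
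\begin{equation}\label{decomp}
z=\calR_\la(\la-\tilde A)z+E_\la\Upsilon z .
\end{equation}
For $z=D_nv$ this reads $(n-\la)\calR_\la D_nv=E_\la(v-\Gamma D_nv)-D_nv$. By Lemma~\ref{lem:pos},
\begin{equation}\label{limit}
\calR_\la\,nD_nv\to E_\la v\quad\text{in }X .
\end{equation}
Thus the limit \eqref{defB} exists, and $\calB=(\la-\calA_{-1})E_\la\in\calL(V,X_{-1}^{\calA})$ for every $\la>\omega$.

For $x,f\in X$ and $v\in V$ we now have
\[
\calA_{-1}x+\calB v=f\quad\Longleftrightarrow\quad x\in Z,\ \ \tilde Ax=f,\ \ \Upsilon x=v .
\]
Indeed, each side is equivalent to $x=\calR_\la(\la x-f)+E_\la v$: the left by the formula for $\calB$, and the right by \eqref{E} and \eqref{decomp}. So a function $z\in C(\R_+;X)$ satisfies \eqref{mild} if and only if
\[
z(t)=z_0+\calA_{-1}\int_0^tz(s)\dd s+\int_0^t\calB Ku(s)\dd s,\qquad t\ge0 .
\]
By (VC), this equation has exactly one solution in $C(\R_+;X_{-1}^{\calA})$, given by \eqref{voc}. It remains to show that this solution lies in $C(\R_+;X)$ and satisfies \eqref{dependence}.

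\medskip
\noindent\textbf{Step 3. The input estimate.} We use the usual argument for forcing terms in the extrapolated Favard class (compare \cite{DS,NS}). Fix $\tau>0$, and for $v\in L^1(0,\tau;V)$ put
\[
(\Phi v)(t):=\int_0^t\calT_{-1}(t-s)\calB v(s)\dd s,\qquad 0\le t\le\tau .
\]
Suppose first that $v$ is $C^1$ and $v(0)=0$. Integration by parts gives
\[
(\Phi v)(t)=E_\la v(t)+\int_0^t\calT(t-s)E_\la\big(\la v(s)-\dot v(s)\big)\dd s,
\]
so $\Phi v\in C([0,\tau];X)$. Moreover, the definition of $\Phi$ and the formula for $\calB$ give
\[
(\la-\omega)\calR_\la(\Phi v)(t)=\int_0^t\calT(t-s)(\la-\omega)E_\la v(s)\dd s .
\]
Estimate the right-hand side by \eqref{E} and \eqref{growth}, and let $\la\to\infty$. This yields
\begin{equation}\label{input}
N\big((\Phi v)(t)\big)\le\int_0^te^{\omega(t-s)}\|v(s)\|\dd s .
\end{equation}
A general $v\in L^1(0,\tau;V)$ is the $L^1$-limit of such functions $v_k$. By \eqref{input}, $(\Phi v_k)$ is a Cauchy sequence in $C([0,\tau];X)$, and it converges pointwise to $\Phi v$ in $X_{-1}^{\calA}$. Hence $\Phi v\in C([0,\tau];X)$, and \eqref{input} holds for $v$. Taking $v=Ku$ and using \eqref{growth} and the equivalence of the norms, we obtain $z\in C(\R_+;X)$ and \eqref{dependence}. \qed

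\section{Application: transport equations with arbitrarily short delays}\label{sec:app}

Let $(c_k)_{k\ge1}$ be a bounded sequence of positive numbers, and let $r_k\in(0,1]$. Consider
\[
\partial_tz_k(t,\xi)=-\partial_\xi z_k(t,\xi)\quad(0<\xi<1),\qquad z_k(t,0)=c_kz_k(t,r_k)+u_k(t),\qquad k\ge1 .
\]
Let $X$ be the $\ell^1$-sum of countably many copies of $L^1(0,1)$, and let $Z$ be the corresponding sum of copies of $W^{1,1}(0,1)$. The system takes the form \eqref{system} with $U=V=\ell^1$, $K=I$, and
\[
\tilde Af:=(-f_k')_k,\qquad Gf:=(f_k(0))_k,\qquad \Gamma f:=(c_kf_k(r_k))_k .
\]
The operator $\tilde A$ is closed and densely defined. The operators $G$ and $\Gamma$ are bounded on $Z$ because $\|g\|_\infty\le\|g\|_{L^1}+\|g'\|_{L^1}$ for $g\in W^{1,1}(0,1)$.

\begin{proposition}\label{prop:counter}
These operators satisfy Assumptions~\ref{A1} and~\ref{A2} with $p=1$, $\kappa=1$ and $\gamma=\sup_kc_k$. If $c_k=1$ and $r_k=1/k$ for all $k$, then $\calA$ does not generate a $C_0$-semigroup.
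\end{proposition}

\begin{proof}
The operator $A$ generates the componentwise right shift with zero inflow, which is positive. Constant functions show that $G$ is onto, and $\Gamma$ is clearly positive. For $\la>0$,
\[
(D_\la v)_k(\xi)=e^{-\la\xi}v_k,\qquad \|\la D_\la\|=1-e^{-\la},\qquad \Gamma D_\la v=(c_ke^{-\la r_k}v_k)_k .
\]
This gives (i), (iii) and $\kappa=1$, and (iv) follows by dominated convergence. For $f\in D(A)$,
\[
\int_0^1\|\Gamma T(t)f\|\dd t=\sum_kc_k\int_0^{r_k}|f_k(r_k-t)|\dd t\le\Big(\sup_kc_k\Big)\|f\|,
\]
which is (ii).

Now let $c_k=1$ and $r_k=1/k$, and fix $\la>0$. Let $f^{(k)}\in Z$ have $k$-th component
\[
g_k(\xi):=e^{-\la\xi}-(1-e^{-\la/k})\max\{1-k\xi,0\}
\]
and all other components zero. Since $g_k(0)=e^{-\la/k}=g_k(1/k)$, we have $f^{(k)}\in D(\calA)$. As $k\to\infty$,
\[
\|f^{(k)}\|\to\frac{1-e^{-\la}}{\la}>0,\qquad \|(\la-\calA)f^{(k)}\|\le(1-e^{-\la/k})\Big(1+\frac{\la}{2k}\Big)\to0 .
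\]
So no $\la>0$ belongs to $\rho(\calA)$, and $\calA$ is not a generator.
\end{proof}

Thus \cite[Thm.~2.1]{EZZ} fails for $p=1$, and condition (a) cannot be relaxed to $\kappa\gamma\le1$. For general $c_k$ and $r_k$, Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:nec} show that the conclusion of Theorem~\ref{thm:main} holds if and only if $\sup_kc_ke^{-\la r_k}<1$ for some $\la>0$.

\begin{remark}
For the coupled heat equations of \cite[Sect.~5]{EZZ}, the assumptions are verified there with $p=1$ and $V=\R^6$. This is case (c), so the well-posedness of that system is not affected by the counterexample.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{A1} and~\ref{A2} with $p>1$, the well-posedness of \eqref{system} reduces to the dissipation inequality \eqref{key}. That inequality gives the semigroup and the estimate for $L^1$-inputs without an input/output map. For $p=1$ an additional hypothesis is needed, and each of (a), (b) and (c) suffices. When $V$ is an AL-space and $K=I$, the spectral condition in (b) is also necessary.

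\appendix
\section{}\label{app}

The first lemma completes Step~1 of the proof of Theorem~\ref{thm:estimate} in cases (b) and (c). Its use of the additivity of the norm comes from the perturbation theorem of Desch and Voigt; see \cite{Vo89} and \cite[Lem.~3.9]{BE}. For generation results with finite-dimensional $V$, see also \cite[Thm.~3.13]{BE}.

\begin{lemma}\label{lem:AL}
Let Assumptions~\ref{A1} and~\ref{A2} hold, together with \textup{(b)} or \textup{(c)}. Then, for a suitable equivalent lattice norm on $V$, estimate \eqref{small} holds with some $\omega>\max\{0,\omega_0(T)\}$ and $\theta_0\in(0,1)$.
\end{lemma}

\begin{proof}
A finite-dimensional Banach lattice is lattice isomorphic to a finite-dimensional $\ell^1$-space, and on it Assumption~\ref{A2}(iv) gives $\|\Gamma D_\la\|\to0$. So (c) reduces to (b).

Assume (b). Fix $\omega>\max\{0,\omega_0(T)\}$ so large that $D_\la\ge0$ for $\la\ge\omega$ and that $H:=\Gamma D_\omega$ satisfies $r(H)<1$. Choose $\theta_0\in(r(H),1)$ and put
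\[
\|v\|_*:=\sum_{k\ge0}\theta_0^{-k}\big\|H^k|v|\big\| .
\]
This is an equivalent lattice norm, it is additive on $V_+$, and $\|H|v|\|_*\le\theta_0\|v\|_*$. Define $\psi$ with this norm. For $y\in D(A)\cap X_+$, additivity lets us take the norm outside the integral, so that $\psi(y)=\|\Gamma R_\omega y\|_*$. For $x\in X$ and large $m$, positivity then gives
\[
\psi(mR_mx)\le\psi(mR_m|x|)=\big\|\Gamma R_\omega\,mR_m|x|\big\|_* .
\]
Letting $m\to\infty$, we get $\psi(x)\le\|\Gamma R_\omega|x|\|_*$. For $n>\omega$, identity \eqref{resid} yields
\[
0\le(n-\omega)\Gamma R_\omega|D_nv|\le(\Gamma D_\omega-\Gamma D_n)|v|\le H|v| .
\]
Hence $(n-\omega)\psi(D_nv)\le\theta_0\|v\|_*$, which implies \eqref{small}.
\end{proof}

The second lemma shows that the spectral condition is necessary; compare \cite[Prop.~3.1]{EM}. It is not used in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:nec}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $U=V$ and $K=I$. Suppose that $\calA$ generates a positive $C_0$-semigroup and that \eqref{system} has a mild solution for $z_0=0$ and every constant input. Then $r(\Gamma D_\la)<1$ for all large $\la$.
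\end{lemma}

\begin{proof}
By \eqref{mild} with $t=1$, the operator $\Upsilon$ is onto. Let $\la$ be so large that $D_\la$ and $\calR_\la:=R(\la,\calA)$ exist and are positive, and put $H:=\Gamma D_\la\ge0$. Then $\Upsilon$ maps $\ker(\la-\tilde A)$ bijectively onto $V$. Denote its bounded inverse by $E_\la$. Formulas \eqref{decomp} and \eqref{limit} follow as before, and \eqref{limit} shows that $E_\la\ge0$. Therefore $I-H=\Upsilon D_\la$ has the positive inverse $Q:=GE_\la=I+\Gamma E_\la$.

From $Q=\sum_{k=0}^mH^k+H^{m+1}Q$ we get $0\le H^m\le Q$ for all $m$, so $r(H)\le1$. The spectral radius of a positive operator on a Banach lattice belongs to its spectrum \cite[Prop.~V.4.1]{Sch}. Since $I-H$ is invertible, $r(H)<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABE} M. Adler, M. Bombieri and K.-J. Engel, On perturbations of generators of $C_0$-semigroups, \emph{Abstr. Appl. Anal.} (2014), Art. ID 213020.

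\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed., Birkh\"auser, Basel, 2011.

\bibitem{BE} A. Barbieri and K.-J. Engel, On structured perturbations of positive semigroups, arXiv:2405.18947.

\bibitem{DS} W. Desch and W. Schappacher, Some generation results for perturbed semigroups, in \emph{Semigroup Theory and Applications}, Lecture Notes in Pure and Appl. Math. 116, Dekker, New York, 1989, 125--152.

\bibitem{EL} Y. El Gantouh and Y. Liu, Well-posedness and stability of boundary delay equations, \emph{Syst. Control Lett.} 208 (2026), 106307.

\bibitem{EM} Y. El Gantouh and M. Mahinzaeim, Exponential stability of abstract boundary-coupled positive systems, arXiv:2606.23549.

\bibitem{EZZ} Y. El Gantouh, J. Zheng and G. Zhu, Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays, arXiv:2603.12029, March 2026.

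\bibitem{EZZL} Y. El Gantouh, J. Zheng, G. Zhu and D. Li, A spectral-based ISS small-gain theorem for boundary control systems with infinite couplings, arXiv:2604.11031.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, New York, 2000.

\bibitem{Fat} H. O. Fattorini, Boundary control systems, \emph{SIAM J. Control} 6 (1968), 349--385.

\bibitem{Gr} G. Greiner, Perturbing the boundary conditions of a generator, \emph{Houston J. Math.} 13 (1987), 213--229.

\bibitem{HMR} S. Hadd, R. Manzo and A. Rhandi, Unbounded perturbations of the generator domain, \emph{Discrete Contin. Dyn. Syst.} 35 (2015), 703--723.

\bibitem{Lods} B. Lods, Semigroup generation properties of streaming operators with non-contractive boundary conditions, arXiv:math/0412402.

\bibitem{Mi} I. Miyadera, On perturbation theory for semi-groups of operators, \emph{T\^ohoku Math. J.} 18 (1966), 299--310.

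\bibitem{NS} R. Nagel and E. Sinestrari, Inhomogeneous Volterra integrodifferential equations for Hille--Yosida operators, in \emph{Functional Analysis}, Lecture Notes in Pure and Appl. Math. 150, Dekker, New York, 1994, 51--70.

\bibitem{Sch} H. H. Schaefer, \emph{Banach Lattices and Positive Operators}, Springer, Berlin, 1974.

\bibitem{Sta} O. J. Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, Cambridge, 2005.

\bibitem{Vo77} J. Voigt, On the perturbation theory for strongly continuous semigroups, \emph{Math. Ann.} 229 (1977), 163--171.

\bibitem{Vo89} J. Voigt, On resolvent positive operators and positive $C_0$-semigroups on AL-spaces, \emph{Semigroup Forum} 38 (1989), 263--266.

\bibitem{We} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Syst.} 7 (1994), 23--57.

\bibitem{Wi} J. C. Willems, Dissipative dynamical systems. Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.

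\end{thebibliography}

\end{document}
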